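# THE BEST KERNEL FOR UNIFORM APPROXIMATION BY SUPERPOSITION OF TRANSLATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurate a network of $N$ translates of one kernel can be, when the weights and centers are unrestricted and the kernel is chosen optimally for the given $N$ and class of signals. For signals of Hölder smoothness $s$ supported in the unit cube, with the error measured uniformly on all of $\mathbb R^d$, we prove that the best worst-case error lies between $cN^{-1-s/d}$ and $CN^{-1-s/d}\log N$. Thus a specially built kernel improves the classical rate $N^{-s/d}$ by a full power of $N$, up to a logarithm, and no kernel improves it by more. There is no such gain in $L_p$, $1\le p\le 2$. Nor is there any for univariate signals of bounded variation, where $1/N$ is the optimal order in all these norms.

## 1. INTRODUCTION

A radial-basis-function network whose units share one width computes a function of the form

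$$\sum_{i=1}^N a_i\,\psi(x-t_i)=(\mu*\psi)(x),\qquad \mu=\sum_{i=1}^N a_i\delta_{t_i}.$$

Ferreira [1] approached these sums from two sides. By Wiener's theorems they are dense in $L_1$ or $L_2$ under a condition on the zeros of $\hat\psi$, but no rate comes with this. For the Gaussian of width $\sigma$, he approximated the smoothed version of a signal of bounded variation on $[0,1]$ to within $O(1/(\sigma N))$, uniformly on the line. He also noted that other kernels would serve.

This paper asks how much can be gained by changing the kernel. For a class $W$ of signals, put

$$E_N(W)_p=\inf_{\psi\in L_p}\ \sup_{f\in W}\ \inf_{\mu}\ \|f-\mu*\psi\|_{L_p(\mathbb R^d)},$$

where $\mu$ has at most $N$ atoms. The kernel need not be radial, and it may depend on $N$. Our lower bounds allow complex kernels and weights, and our constructions use real ones.

We consider two classes of real signals, both vanishing outside $[0,1]^d$. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, the class $U^s$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $k$ are bounded by 1, those of order $k$ being $\alpha$-Hölder with constant 1. For $d=1$, the class $BV$ consists of the functions of total variation at most 1. The orders of $E_N$ that we prove are as follows.

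| Class | $1\le p\le2$ | $p=\infty$ |
|---|---|---|
| $BV$ | $N^{-1}$ | $N^{-1}$ |
| $U^s$ | $N^{-s/d}$ | between $N^{-1-s/d}$ and $N^{-1-s/d}\log N$ |

The last entry is the main result and is proved in section 3. Section 2 treats the other three for comparison.

The best choice of kernel has been studied on the torus by Maiorov [2], Dũng and Micchelli [3], and Dũng and Huy [4]. Their lower bounds count parameters, and fall short of the classical upper bounds by powers of $\log N$. On $\mathbb R^d$, Hangelbroek and Ron [5] obtain the rate $N^{-s/d}$ with Gaussians. They allow individual widths, as does Darrow [6] in his sharp results for piecewise analytic signals. Such networks lie outside our model.

The uniform norm on the whole space behaves differently from the torus, because a kernel can store signals in its tail. If the error were measured only on the cube, a single translate would give any accuracy; this is the device of Maiorov and Pinkus [7]. On $\mathbb R^d$, the stored signals that are not wanted count as error. Parameter counting then predicts the wrong exponent, and the lower bound needs another method. We have not found the exponent $1+s/d$ in the literature, either as an upper or as a lower bound.

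Several ingredients are borrowed. Storing copies at positions with distinct differences appears in [8]. Producing linearly dependent translates from a measure on the zero set of a trigonometric polynomial goes back to [9]. Identity (3) below is the cross relation of blind channel identification [10]. Lemma 3 is a form of Sinkhorn scaling [11], and the reweighting in Lemma 4 is a continuous version of ideas in [12, 13].

## 2. APPROXIMATION BY SUPERPOSITIONS OF A SINGLE KERNEL

Positive constants $c,C$ depend only on $s$ and $d$. We write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and $\|\mu\|=\sum|a_i|$.

We begin with a standard sampling network. Fix a smooth even function $\chi$, with $0\le\chi\le1$, equal to 1 on $[-1,1]^d$ and to 0 outside $[-2,2]^d$. Let $\hat\varphi_R(\xi)=\chi(\xi/R)$. For $f\in U^s$, $R\ge1$ and $1\le p\le\infty$, Taylor's formula and the rapid decay of $\varphi_1$ give

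$$\|f-\varphi_R*f\|_p\le CR^{-s}.\tag{1}$$

For an integer $K\ge1$, let

$$\nu_f=(8K)^{-d}\sum_{t\in(8K)^{-1}\mathbb Z^d\cap[-1,2]^d}(\varphi_{2K}*f)(t)\,\delta_t .$$

This measure has at most $(25K)^d$ atoms, and $\|\nu_f\|\le C$. Without the restriction to $[-1,2]^d$, its Fourier transform would equal $\hat f$ on $[-2K,2K]^d$, by Poisson summation. The omitted atoms have total mass $O(K^{-A})$ for every $A$. Hence, for every $A$,

$$\|\nu_f*\varphi_R-f*\varphi_R\|_p\le C_AK^{-A},\qquad 1\le R\le K.\tag{2}$$

For the lower bounds, fix a nonzero $\beta\in C_c^\infty((0,1)^d)$ with $0\le\beta\le1$. Put $M=K^d$ and

$$b_\sigma(x)=\sum_{j\in\{0,\dots,K-1\}^d}\sigma_j\,\beta(x-j),\qquad\sigma\in\{\pm1\}^M.$$

Then $cK^{-s}b_\sigma(Kx)\in U^s$.

**Theorem 1** *For $1\le p\le2$ and $N\ge1$,*
$$cN^{-s/d}\le E_N(U^s)_p\le CN^{-s/d}.$$

The proof counts parameters, as in [2]. The logarithm is avoided by using the fact that the $N!$ orderings of the units give the same network.

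**Lemma 1** *Let $L\ge2\lceil N^{1/d}\rceil$ be an integer, and let $X$ be the set of vectors*
$$\Big(\sum_{i=1}^Na_iz_i^k\Big)_{k\in\{0,\dots,L-1\}^d},\qquad a_i\in\mathbb C,\ z_i\in\mathbb C^d.$$
*In any complex linear image of $X$, a $\varrho$-separated set contained in a Euclidean ball of radius $3\varrho$ has at most $(CL^d/N)^N$ points.*

**Proof:** We use three standard facts about an irreducible complex affine variety of dimension $D$ and degree $\Delta$ [14, 15].

- A finite section by an affine subspace has at most $\Delta$ points, and a generic section of codimension $D$ has exactly $\Delta$.
- The closure of a linear image has degree at most $\Delta$.
- The variety has volume at most $\Delta\,\pi^DR^{2D}/D!$ in any ball of radius $R$. It has volume at least $\pi^DR^{2D}/D!$ if it contains the center.

Let $Y$ be the closure of the set of vectors $(az^k)_k$. It is the cone over a Segre–Veronese variety, of dimension $d+1$ and degree $\Delta=d!\,(L-1)^d$. Thus $Y^N$ has dimension $D=(d+1)N$ and degree $\Delta^N$. Let $Z$ be the closure of its image under summation.

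Take $a_i=1$ and distinct $z_i$ in a product grid with $\lceil N^{1/d}\rceil$ points per side. By tensor product Hermite interpolation, the parametrization of $X$ has injective differential there. So $\dim Z=D$.

A generic fiber of the summation map is therefore finite and consists of tuples with distinct entries. It has at least $N!$ points. Pulling back a generic section of $Z$ gives
$$\deg Z\le \Delta^N/N!\le(e\Delta/N)^N.$$
Comparing volumes in balls of radii $\varrho/2$ and $7\varrho/2$ bounds the size of the separated set by $7^{2D}\deg Z$. ■

**Proof of Theorem 1:** The upper bound follows from (1) and (2) with $\psi=\varphi_K$.

For the lower bound, let $K=\lceil(C_0N)^{1/d}\rceil$ with $C_0$ large. Suppose that every $f_\sigma(x)=b_\sigma(Kx)$ is within $\epsilon$ of a network. It suffices to reach a contradiction when $\epsilon$ is a small constant.

For $\theta\in[0,1]^d$, consider the periodic function
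$$Z_\theta u(x)=\sum_{k\in\mathbb Z^d}u(x+k)e^{-2\pi i\theta\cdot(x+k)}.$$
By the Hausdorff–Young inequality, this transform extends to $L_p$ and satisfies $\int\|Z_\theta u\|_{L_1(\mathbb T^d)}d\theta\le\|u\|_p$. It commutes with translations up to scalar factors. Averaging over $\sigma$, we find a $\theta$ such that, for at least half of all $\sigma$,
$$\|Z_\theta f_\sigma-v_\sigma\|_{L_1(\mathbb T^d)}\le2\epsilon,$$
where $v_\sigma$ is a combination of $N$ translates of $Z_\theta\psi$. Call these $\sigma$ good.

Let $\Phi$ be the product Fejér kernel of degree $\lambda K$, and put
$$y_j(v)=\frac{M}{\int\beta}\int_{(j+[0,1]^d)/K}e^{2\pi i\theta\cdot x}(\Phi*v)(x)\,dx.$$
Then $\sum_j|y_j(v)|\le CM\|v\|_1$. The function $Z_\theta f_\sigma$ is bounded by 1 and is $CK$-Lipschitz. Hence a large fixed integer $\lambda$ ensures $|y_j(Z_\theta f_\sigma)-\sigma_j|\le1/10$. All the vectors $y(v_\sigma)$ lie in one linear image of $X$, with $L=2\lambda K+1$.

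Round the real and imaginary parts of $y(v_\sigma-Z_\theta f_\sigma)$ toward zero to multiples of $1/10$, obtaining $z_\sigma$. Then
$$\|y(v_\sigma)-z_\sigma-\sigma\|_\infty\le1/4.$$
For good $\sigma$, the vector $10z_\sigma$ is a point of $\mathbb Z^{2M}$ of $\ell_1$ norm at most $C\epsilon M$. For small $\epsilon$ there are at most $e^{M/16}$ such points.

By Hoeffding's inequality and greedy selection, there are at least $e^{M/8}/2$ good vectors that differ pairwise in at least $M/4$ places. At least $e^{M/16}/2$ of them have the same $z_\sigma$. The corresponding $y(v_\sigma)$ satisfy the hypothesis of Lemma 1 with $\varrho=\sqrt M/2$. Thus $e^{M/16}\le2(CM/N)^N$, which is false if $C_0$ is large. ■

In the uniform norm we eliminate the kernel instead. If $\mu_i*\psi=f_i+e_i$ for $i=1,2$, commutativity of convolution gives

$$\mu_2*f_1-\mu_1*f_2=\mu_1*e_2-\mu_2*e_1.\tag{3}$$

The class used in [1] offers the simplest application.

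**Theorem 2** *For $1\le p\le2$ and for $p=\infty$, we have $c/N\le E_N(BV)_p\le C/N$. Moreover, $E_N(BV)_\infty\ge1/(12N)$.*

**Proof:** For $f\in BV$, the function $e^xf(x)$ has variation at most $C$. It is uniformly within $C/N$ of a step function supported in $[0,1]$ with at most $N$ jumps. Multiplying by $e^{-x}$ gives a network with kernel $e^{-x}1_{x\ge0}$, and hence the upper bounds. The lower bound for $p\le2$ follows from $U^1\subset BV$.

Suppose now that every function in $2BV$ is uniformly within $\epsilon<1$ of a network. Take $f_1(x)=(1-x)1_{[0,1]}(x)$ and a corresponding $\mu_1$, necessarily nonzero. Then take for $f_2$ a tent of height 1, narrower than the least gap between atoms of $\mu_1$, and a corresponding $\mu_2$. Put $u=\mu_2*f_1$ and $v=\mu_1*f_2$. By (3),
$$\Delta:=\|u-v\|_\infty\le\epsilon(\|\mu_1\|+\|\mu_2\|).$$

The jumps of $u$ are the weights of $\mu_2$, and $v$ is continuous. So $\|\mu_2\|\le2N\Delta$, and $u$ has variation at most $4N\Delta$. Since $v$ consists of disjoint tents, $u$ also has variation at least $2\|\mu_1\|-4N\Delta$. Therefore $\|\mu_1\|+\|\mu_2\|\le6N\Delta$, and $\epsilon\ge1/(6N)$. ■

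## 3. MAIN RESULT

**Theorem 3** *For every $d\ge1$, $s>0$ and $N\ge2$,*
$$cN^{-1-s/d}\le E_N(U^s)_\infty\le CN^{-1-s/d}\log N.$$
*The upper bound is achieved by a real kernel in $C_c^\infty(\mathbb R^d)$ that depends only on $N$, $s$ and $d$.*

For the upper bound, the low frequencies of the signal are produced by the sampling network. The remainder, of size $N^{-s/d}$, is read from a table stored in the kernel, by averaging about $N/\log N$ copies of it. Each half of the network also acts on the part of the kernel meant for the other half. The next lemma removes this interference in the band where the two parts meet.

Let $n$ be even, and let $\Gamma=\mathbb Z^{Jn}$ have basis $\gamma_{jk}$, where $1\le j\le J$ and $1\le k\le n$. Put
$$S_j=\sum_k\delta_{\gamma_{jk}},\qquad \tilde S_j=\sum_k\delta_{-\gamma_{jk}}.$$

**Lemma 2** *For every $\eta>0$ there is a finitely supported $\kappa:\Gamma\to\mathbb R$ with*
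$$\kappa(0)=1,\qquad|\kappa(\gamma)|\le C/n\ \ (\gamma\ne0),\qquad\|S_j*\kappa\|_\infty\le\eta\ \ (1\le j\le J).$$
*The constant $C$ is absolute.*

**Proof:** Choose a uniformly random perfect matching of $\{1,\dots,n\}$. For each pair $\{k,l\}$, independently, let $z_k=-z_l$ be uniform on the unit circle. Then $\sum z_k=0$. The real function $\kappa_0(\gamma)=\mathbb E z^\gamma$ on $\mathbb Z^n$ is therefore annihilated by the sum of the $n$ unit shifts, and $\kappa_0(0)=1$.

Let $\gamma\ne0$. Given the matching, the expectation vanishes unless $\gamma_k+\gamma_l=0$ for each pair. This requires $a\ge1$ positive entries to be matched to $a$ negative entries, an event of probability
$$p_a=\frac{a!}{(n-1)(n-3)\cdots(n-2a+1)}.$$
The ratio $p_a/p_{a-1}=a/(n-2a+1)$ increases with $a$. So $p_a$ is at most the larger of $p_1=1/(n-1)$ and $p_{n/2}=2^{n/2}/\binom n{n/2}$, and both are $O(1/n)$.

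Take the tensor product of $J$ copies of $\kappa_0$, and multiply it by $(1-|\gamma|_\infty/R)_+$. The result satisfies $\|S_j*\kappa\|_\infty\le n/R$, and we choose $R$ large. ■

**Proof of the upper bound:** We may assume that $N$ is large. Put
$$\epsilon=N^{-1-s/d},\qquad K'=\epsilon^{-1/s},\qquad\tau=\epsilon(4K')^{-d}.$$
Let $K$ be the largest integer with $(25K)^d\le N/2$. Let $m$ be the least integer with $d\,4^{-m}K^d\le\tau\epsilon$. Let $n$ be the largest even integer with $d(2m+1)n\le N/2$. Then $m\le C\log N$ and $n\ge cN/\log N$. Also $\epsilon\le K^{-s}/n$, and it suffices to achieve the error $CK^{-s}/n$.

Choose a finite $\epsilon$-net $f_1,\dots,f_J$ of $U^s$ in the uniform norm, and put $h_j=(\varphi_{K'}-\varphi_K)*f_j$. By (1), $\|h_j\|_\infty\le CK^{-s}$.

Let $D$ be the differential operator with symbol $\sum_l(\xi_l/K)^{2m}$. This symbol is at least 1 on the support of $\hat h_j$, and $|\hat h_j|\le1$. So $h_j=Du_j$ for a real Schwartz function $u_j$. Fourier inversion gives
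$$\|u_j\|_\infty\le(4K')^d=\epsilon/\tau,\qquad\|D\varphi_{K/4}\|_\infty\le d\,4^{-m}K^d\le\tau\epsilon.\tag{4}$$

We first work on the group $\mathbb R^d\times\Gamma$, with the kernel
$$\Psi=\varphi_{K/4}\otimes\delta_0+(\varphi_K-\varphi_{K/4})\otimes\kappa+\tau\sum_{i=1}^Ju_i\otimes\tilde S_i\tag{5}$$
and the convolution operators
$$P_j=\nu_{f_j}\otimes\delta_0+(\tau n)^{-1}D\otimes S_j.\tag{6}$$
All errors below are in the uniform norm on this group.

Apply the first term of (6) to (5). By (1), (2) and Lemma 2, the first two terms of (5) produce
$$(\varphi_K*f_j)\otimes\delta_0+O(K^{-s}/n).$$
The third produces $O(\epsilon)$, by (4) and because the $\tilde S_i$ have disjoint supports.

Now apply the second term of (6). The first term of (5) produces $O(\epsilon)$, by (4). So does the second, if $\eta$ in Lemma 2 is small enough. The third produces
$$\frac1n\sum_ih_i\otimes(S_j*\tilde S_i)=h_j\otimes\delta_0+O(K^{-s}/n),$$
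because the nonzero differences $\gamma_{jk}-\gamma_{il}$ are all distinct. Adding these contributions and using (1) once more,
$$\|P_j\Psi-f_j\otimes\delta_0\|_\infty\le CK^{-s}/n.\tag{7}$$

Replace each derivative $\partial_l^{2m}$ in $D$ by a central difference quotient with $2m+1$ nodes. Only finitely many Schwartz functions are involved, so (7) persists, with a larger constant, for a small enough step. Each $P_j$ is now a measure with at most $N$ atoms.

It remains to return to $\mathbb R^d$. Choose an injective homomorphism $\iota:\Gamma\to\mathbb R^d$. For $F$ finitely supported in $\gamma$, put
$$\Theta_TF(x)=\sum_\gamma F(x-T\iota(\gamma),\gamma).$$
This map turns translation by $(t,\gamma)$ into translation by $t+T\iota(\gamma)$, and sends $f_j\otimes\delta_0$ to $f_j$. If each $F(\cdot,\gamma)$ vanishes at infinity, then
$$\limsup_{T\to\infty}\|\Theta_TF\|_\infty\le\|F\|_\infty.$$
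For large $T$, the kernel $\psi=\Theta_T\Psi$ therefore approximates every $f_j$, and hence every $f\in U^s$, to within $CK^{-s}/n$ using $N$ translates. A smooth cutoff of $\psi$, far enough out, changes these finitely many networks arbitrarily little. ■

The lower bound starts from (3). The difficulty is that clustered centers and large weights can make $\hat\mu_i$ vary over an enormous range. We compensate with weights in the frequency domain.

Fix a closed cube $B$ centered at 0, of side at most 1. For $v$ positive and continuous on $B$, and $F$ continuous on $2B$, let $H_vF$ be the operator on $L_2(B)$ with integral kernel
$$v(\xi)F(\xi+\eta)v(\eta).$$
Write $\|F\|_v$ for its Hilbert–Schmidt norm. Extending $v$ by zero, we have
$$\|F\|_v^2=\int|F|^2\rho,\qquad\rho=v^2*v^2.$$
If $\mu$ has $N$ atoms, $H_v\hat\mu$ has rank at most $N$. We write $\|\cdot\|_A$ for the $L_1$ norm of the inverse Fourier transform.

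**Lemma 3** *Let $G$ be continuous and almost everywhere nonzero on $2B$. There is a continuous $w>0$ on $B$ such that*
$$\int_B|H_wG(\xi,\eta)|^2d\eta\le1\quad(\xi\in B),\qquad\|G\|_w^2\ge|B|/4.$$

**Proof:** Let $Tu(\xi)=\int_B|G(\xi+\eta)|^2u(\eta)\,d\eta$. For $\delta>0$, the map $u\mapsto1/(\delta+Tu)$ is a continuous compact map of $\{u\in C(B):0\le u\le1/\delta\}$ into itself. By Schauder's theorem it has a fixed point $u>0$, and
$$u\,Tu=1-\delta u\le1.$$
The set $E=\{\delta u\ge1/2\}$ satisfies $\iint_{E\times E}|G(\xi+\eta)|^2\le4\delta^2$. Since $G\ne0$ almost everywhere, this forces $|E|\le|B|/2$ for small $\delta$. Then $\int u\,Tu\ge|B|/4$, and we take $w=\sqrt u$. ■

The next lemma is the key step. A small change of any weight gives an $A$-norm bound that is linear in the number of centers, however they are placed.

**Lemma 4** *Let $V$ be the span of $n$ distinct exponentials $e^{-2\pi it\cdot\xi}$, $t\in\mathbb R^d$. Let $w>0$ be continuous on $B$, and let $L>2n/|B|$. There is a continuous $h$, with $0<h\le1$ and $\int_B(1-h^2)=n/L$, such that $v=hw$ and $\rho=v^2*v^2$ satisfy*
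$$\|\rho F\bar G\|_A\le L\|F\|_v\|G\|_v\qquad(F,G\in V).$$

**Proof:** Let $\phi(\xi)\in\mathbb C^n$ list the $n$ exponentials multiplied by $w(\xi)$. On positive definite matrices $Q$, consider
$$\mathcal J(Q)=L\int_B\log(1+\phi^*Q\phi/L)\,d\xi-\log\det Q.$$
For each unit vector $u$, the function $u^*\phi$ is nonzero almost everywhere. By compactness of the sphere, there is a $\delta>0$, independent of $u$, such that $|u^*\phi|\ge\delta$ on at least half of $B$. Hence
$$\mathcal J(Q)\ge\tfrac12L|B|\log(1+\delta^2\|Q\|/L)-\log\det Q.$$
Since $L|B|/2>n$, this tends to infinity as $\|Q\|\to\infty$. It also does so when $Q$ stays bounded and becomes singular. So $\mathcal J$ has a minimizer. Its gradient vanishes there, which says that
$$\int_Bh^2\phi\phi^*=Q^{-1},\qquad h^2=(1+\phi^*Q\phi/L)^{-1}.$$
The components $\alpha_k$ of $hQ^{1/2}\phi$ thus form an orthonormal basis of $vV$, and
$$\sum_k|\alpha_k|^2=L(1-h^2)\le L.\tag{8}$$
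Integrating gives $\int(1-h^2)=n/L$.

Since $V$ is translation invariant, we can expand one integral kernel in its first variable and the other in its second:
$$H_vF=\sum_k\alpha_k(\xi)y_k(\eta),\qquad H_vG=\sum_lz_l(\xi)\alpha_l(\eta).$$
Here $\sum\|y_k\|_2^2=\|F\|_v^2$ and $\sum\|z_l\|_2^2=\|G\|_v^2$. Multiply the first by the conjugate of the second, and integrate with $\xi+\eta$ held fixed. This gives
$$\rho F\bar G=\sum_{k,l}(\alpha_k\bar z_l)*(y_k\bar\alpha_l).$$
By Plancherel's theorem, $\|a*b\|_A\le\|a\|_2\|b\|_2$. The Cauchy–Schwarz inequality and (8) now yield
$$\|\rho F\bar G\|_A\le\Big(\sum_{k,l}\|\alpha_kz_l\|_2^2\Big)^{1/2}\Big(\sum_{k,l}\|y_k\alpha_l\|_2^2\Big)^{1/2}\le L\|G\|_v\|F\|_v.\qquad ■$$

The last lemma produces an operator that is far from low rank. Put
$$q_\sigma(\xi)=M^{-1/2}\sum_j\sigma_je^{-2\pi ij\cdot\xi},$$
so that $\hat b_\sigma=\sqrt M\,\hat\beta\,q_\sigma$.

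**Lemma 5** *Let $G$ and $w$ be as in Lemma 3. Let $X=H_w(Gq_\sigma)$ have singular values $\lambda_i$, and put $r(\xi)=\int_B|X(\xi,\eta)|^2d\eta$. For some $\sigma$,*
$$\int_Br\ge|B|/8,\qquad\int_Br^2\le100,\qquad\sum_i\lambda_i^4\le100/M.$$

**Proof:** Choose the signs independently and uniformly. Then $\mathbb E|q_\sigma|^2=1$ and $\mathbb E|q_\sigma|^4\le3$ at every point. So $\mathbb E\int r=\|G\|_w^2$, and Minkowski's inequality gives
$$\mathbb E\Big(\int r\Big)^2\le3\|G\|_w^4,\qquad\mathbb E\int r^2\le3.$$
By the Paley–Zygmund inequality, the first assertion holds with probability at least $1/12$.

For the singular values we use the fourth moment computation of the noncommutative Khintchine inequality. Write $X=M^{-1/2}\sum\sigma_jX_j$, and expand $\operatorname{tr}(XX^*)^2$. Only the three pairings of the indices survive in the expectation. The integral kernels are symmetric, so $\|X_iX_j^*\|_{HS}=\|X_i^*X_j\|_{HS}$. Therefore
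$$\mathbb E\sum_i\lambda_i^4\le\frac3{M^2}\sum_{i,j}\|X_i^*X_j\|_{HS}^2=\frac3{M^2}\Big\|\sum_jX_jX_j^*\Big\|_{HS}^2.$$
The last operator has integral kernel
$$(X_0X_0^*)(\xi,\xi')\sum_je^{-2\pi ij\cdot(\xi-\xi')}.$$
The first factor has modulus at most 1, by Lemma 3 and Cauchy–Schwarz. The squared modulus of the second has integral at most $M$ over $B\times B$. Hence $\mathbb E\sum\lambda_i^4\le3/M$.

By Markov's inequality, the second and third assertions each fail with probability at most $3/100$. Since $6/100<1/12$, some $\sigma$ satisfies all three. ■

**Proof of the lower bound:** Let $K=\lceil(C_0N)^{1/d}\rceil$ with $C_0$ large. Fix $x_0$ with $\beta(x_0)>0$, and consider the chirp
$$f_1(x)=\beta(x/K)\,e^{i\pi|x-Kx_0|^2/K}.$$
It is supported in $[0,K]^d$, and its derivatives of each order are bounded uniformly in $K$. So the real and imaginary parts of $cK^{-s}f_1(Kx)$ lie in $U^s$.

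Suppose that a kernel approximates all of $U^s$ with error less than $E$. Dilate it by $K$, call the result $\psi$, and put $\epsilon=CK^sE$. Then $f_1$ is within $\epsilon$ of a combination of $2N$ translates of $\psi$, and each $b_\sigma$ is within $\epsilon$ of a combination of $N$ translates. We shall prove $\epsilon\ge c/N$. We may assume $\epsilon<\beta(x_0)$.

The Fresnel integral gives, uniformly in $\xi$ as $K\to\infty$,
$$M^{-1/2}|\hat f_1(\xi)|=\Big|\int\hat\beta(\eta)\,e^{2\pi i\eta\cdot(x_0+\xi)}e^{-i\pi|\eta|^2/K}d\eta\Big|\longrightarrow\beta(x_0+\xi).$$
We can therefore fix $B$, depending only on $\beta$ and $x_0$, so that for all large $K$
$$c\sqrt M\le|\hat f_1|\le C\sqrt M,\qquad|\hat\beta|\ge c\qquad\text{on }2B.\tag{9}$$

Now make the following choices, in this order.

1. Take $\mu_1$ with at most $2N$ atoms, $\mu_1*\psi=f_1+e_1$ and $\|e_1\|_\infty\le\epsilon$. It is nonzero, so $F_1=\hat\mu_1$ is nonzero almost everywhere.
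2. Apply Lemmas 3 and 5 to $G=\sqrt M\,F_1\hat\beta/\hat f_1$, obtaining $w$, $\sigma$ and $X$.
3. Put $f_2=b_\sigma$. Take $\mu_2$ with at most $N$ atoms, $\mu_2*\psi=f_2+e_2$ and $\|e_2\|_\infty\le\epsilon$. Put $F_2=\hat\mu_2$.
4. Apply Lemma 4 to $w$ and the $n\le3N$ centers of $\mu_1$ and $\mu_2$, with $L=C_1N$, obtaining $h$, $v$ and $\rho$.

We estimate $\Delta=\|F_2-Gq_\sigma\|_v$ from both sides.

First, $H_v(Gq_\sigma)=hXh$. By the symmetry of $X$ and Lemma 5,
$$\|X\|_{HS}^2-\|hXh\|_{HS}^2\le2\int_B(1-h^2)\,r\le20\sqrt{n/L}.$$
For a large constant $C_1$, it follows that $\|hXh\|_{HS}^2\ge|B|/16$.

The singular values of $hXh$ do not exceed those of $X$. By Cauchy–Schwarz, the squares of the $N$ largest sum to at most $10\sqrt{N/M}$, which is below $|B|/32$ when $C_0$ is large. Since $H_vF_2$ has rank at most $N$, the Eckart–Young theorem gives
$$\Delta^2\ge|B|/32.\tag{10}$$

For the other side, let
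$$R=F_2\hat f_1-F_1\hat f_2=\hat f_1\,(F_2-Gq_\sigma),$$
the last equality holding on $2B$. This is the Fourier transform of the left side of (3). Take the inner product of (3) with the inverse transform of $\rho R$, which is integrable because $\|\rho\|_A<\infty$ and $\|R\|_A<\infty$. Moving the measures onto this test function, we obtain
$$\|R\|_v^2\le\epsilon\big(\|\rho R\bar F_1\|_A+\|\rho R\bar F_2\|_A\big).$$
The $A$-norm is submultiplicative, and $\|\hat f_i\|_A=\|f_i\|_1\le M$. So Lemma 4 gives
$$\|R\|_v^2\le\epsilon ML\big(\|F_1\|_v+\|F_2\|_v\big)^2.\tag{11}$$

By (9), $\|R\|_v^2\ge cM\Delta^2$ and $\|F_1\|_v\le C\|G\|_w\le C$. By Lemma 5, $\|F_2\|_v\le\Delta+\|X\|_{HS}\le\Delta+4$. Thus (11) becomes
$$\Delta^2\le C\epsilon N(1+\Delta)^2.$$
Together with (10), this yields $\epsilon\ge c/N$. Hence $E\ge cK^{-s}/N\ge cN^{-1-s/d}$. ■

In terms of network size, the best kernel reaches a small uniform accuracy $\epsilon$ on $U^s$ with a number of units between
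$$c\,\epsilon^{-d/(s+d)}\qquad\text{and}\qquad C\big(\epsilon^{-1}\log\epsilon^{-1}\big)^{d/(s+d)}.$$
The exponent is below 1 in every dimension, whereas in $L_1$ and $L_2$ it is $d/s$. On the line, no change of kernel improves the order $1/N$ for signals of bounded variation. For Lipschitz signals the uniform error can be lowered to $O(N^{-2}\log N)$, but not below order $N^{-2}$.

The kernel (5) holds a very large table and is not proposed for practical use. We have not closed the logarithmic gap in Theorem 3. Nor have we determined the order for $2<p<\infty$, or the best uniform rate on $U^s$ when one kernel must serve for all $N$.
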